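# Online Maximum Elastic Scheduling of Many Tenants with the Hose Model: A Tight Doubly Logarithmic Bound for Shallow Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A data center network (DCN) must place the virtual machines (VMs) of each tenant before it knows which tenants will follow. This paper asks how much room for growth must be lost as a result. A tenant requests at most $M$ identical VMs with a hose bandwidth in $[1,M]$ per VM, where $M$ is known. For every tree DCN of height $h$, we give a deterministic online schedule that never migrates a VM and whose congestion is within a factor $O(\log h+\log\log M)$ of the optimum. The factor depends neither on the number of machines nor on their capacities. We prove a lower bound of $\Omega(\log\log M)$ for randomized schedules at height two, so the result is tight for heights from two to polylogarithmic in $M$. Some dependence on the height is necessary for deterministic schedules. When tenants also depart, the same factor is achieved with $O(\log h+\log\log M)$ migrations per tenant. With departures and no migration, the optimal factor on trees rises to $(\log M)^{\Theta(1)}$, but it is constant if all tenants request the same bandwidth per VM.

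**Keywords** data center network (DCN), elasticity, hose model, virtual cluster, online algorithm

## 1 Introduction

Cloud tenants need guaranteed bandwidth as well as computation. The standard way to request both is the virtual cluster [2], which is a set of VMs connected under the hose model [3]. Lu, Wu, Zheng and Fang [1] proposed judging a placement by its *elasticity*: how far the load can grow uniformly before a physical machine (PM) or a link is full. They found the optimal placement of one request in a tree. For independent requests they suggested separate virtual private networks, with no guarantee on the combined outcome.

Their purpose was to avoid reassignment at run time. In a shared DCN, a main cause of reassignment is the arrival of another tenant. We therefore study a sequence of tenants, each placed on arrival. A placement with congestion $\lambda$ can grow by the factor $1/\lambda$. Thus a schedule that is $\rho$-competitive for congestion keeps a $1/\rho$ fraction of the best growth factor.

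### 1.1 Motivational Example

Write $(a,B)$ for a request of $a$ VMs with bandwidth $B$ each. Take ten small racks, each with 10 one-slot PMs on links of capacity 10. Add one large rack with 100 one-slot PMs on links of capacity 1. All rack uplinks have capacity $1/10$.

Ten requests $(10,1)$ arrive. They fit on either side, and any schedule puts at least 50 VMs on one side. If that side is the small racks, ten requests $(10,10)$ follow. Otherwise one request $(100,1)$ follows. The schedule must now put at least 150 VMs on 100 slots, or overload some resource tenfold. In hindsight, everything fits with congestion 1.

The loss comes from tenants that differ in both size and bandwidth. We determine how large it can become.

### 1.2 Our Contributions

To our knowledge, the best previous guarantee is $O(\log n)$ for a network of $n$ nodes, obtained from general online routing and mapping [4, 5, 6]. We prove the following for requests with $a,B\in[1,M]$.

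- On trees of height $h$, with $M$ known, there is a deterministic polynomial-time $O(\log h+\log\log M)$-competitive schedule (Theorem 1). It migrates nothing unless tenants depart, and then moves each tenant $O(\log h+\log\log M)$ times. For $M=n^{O(1)}$ and $h=(\log n)^{O(1)}$, this improves $O(\log n)$ to $O(\log\log n)$. It also covers fat trees with equal splitting over shortest paths.
- Every schedule without migration, even a randomized one, has ratio $\Omega(\log\log M)$ on some tree of height two (Theorem 3). On tall trees, deterministic schedules without migration have ratio at least $(\log M)^{1/4-o(1)}$ (Theorem 5).
- If all tenants have the same $B$, as in the main model of [1], there is a 40-competitive schedule on every tree, with departures and without migration (Theorem 2).
- For arbitrary bandwidths, with departures and without migration, the optimal ratio on trees is between $\Omega(\sqrt{\log M/\log\log M})$ and $O(\log M)$ (Theorem 4 and Corollary 2).

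The main new tool is a system of *quotas*. Each type of request is confined in advance to a set of slots that is only $(h\log M)^{O(1)}$ times larger than what the type could fill alone. An exchange argument shows that one choice of quotas works for every feasible mix of tenants. This lets a pricing algorithm behave as if the network had only $(h\log M)^{O(1)}$ resources.

Section 2 treats trees, and Section 3 treats fat trees and a common bandwidth. Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Elastic Scheduling of Many Tenants for Tree DCN

### 2.1 Problem Formulation

Let $T$ be a rooted tree of height $h\ge1$, and let $T_u$ be the subtree rooted at $u$. Each leaf $v$ is a PM with capacity $N_v>0$. *Link $u$* joins a non-root node $u$ to its parent and has capacity $C_u>0$.

Request $j$ is a pair $(a_j,B_j)\in[1,M]^2$ with $a_j$ an integer, where $M\ge4$. Its placement is a nonnegative integer vector $x_j$ on the PMs with total $|x_j|=a_j$. It puts load $x_j(v)$ on PM $v$, and load
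$$B_j\min\{x_j(T_u),\ a_j-x_j(T_u)\}$$
on link $u$. Loads of different requests add. The *congestion* is the largest ratio of load to capacity. Every request must be placed, and the congestion may exceed 1.

Let $\mathrm{opt}(J)$ be the least congestion for a set $J$ of requests. Requests arrive online and, where we say so, depart without notice. Let OPT be the maximum over time of $\mathrm{opt}(J)$ for the set $J$ of present requests. A schedule is *$\rho$-competitive* if its peak congestion is at most $\rho\cdot\mathrm{OPT}$. For randomized schedules we take the expected peak on a fixed sequence.

Our algorithms use the standard doubling method [4]. Each *phase* has a guess $\lambda$, initially $1/\max_vN_v\le\mathrm{OPT}$. A new phase doubles $\lambda$ and ignores earlier requests, which stay where they are. Suppose that a phase contributes congestion at most $c\lambda$ and never ends if $\lambda\ge\mathrm{OPT}$. Then the algorithm is $4c$-competitive.

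Fix a phase. Put $n_v=\lfloor\lambda N_v\rfloor$, and round $\lambda C_u$ up to a number $c_u$ of the form $2^k$, $k\in\mathbb Z$. Round $a_j$ and $B_j$ down to powers of two to obtain the *type* $\tau=(a,B)$ of request $j$. There are $L=(\lfloor\log_2M\rfloor+1)^2$ types. Whenever $c_u\ge B$, the ratio $c_u/B$ is an integer.

An *anchored placement* of type $\tau$ is a pair $(r,x)$, where $x\ge0$ is a possibly fractional vector on the PMs of $T_r$. It loads PM $v$ by $x(v)$. It loads link $u$ by $Bx(T_u)$ if $u$ is a proper descendant of the *anchor* $r$, and it loads no other link.

### 2.2 An Up-Down Construction of Quotas

#### 2.2.1 Bottom-Up Abstraction

Fix a type $\tau=(a,B)$. We use the aggregation of [1], restarting it whenever it has collected $a/4$ VMs. Put $g(v)=n_v$ at a PM. Call $u$ a *hub* if $g(u)\ge a/4$, and call link $u$ *open* if $u$ is not a hub and $c_u\ge B$. At an internal node put
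$$g(u)=\sum_{v\text{ child of }u,\ \text{link }v\text{ open}}\min\{g(v),\,c_v/B\}.\tag{1}$$

Let $R_u$ consist of $u$ and all nodes reached from it by descending open links. Then $g(u)$ is the largest size of a placement that is anchored at $u$, is supported in $R_u$, and respects the capacities $n,c$. An integral placement attains it.

The *territory* of a hub $t$ is $R_t$. Territories of one type are disjoint. Define
$$\alpha_\tau=\sum_{t\text{ hub}}g(t),\qquad \beta_\tau=B\alpha_\tau .$$
Types with $\alpha_\tau=0$ are omitted from the remaining definitions.

#### 2.2.2 Top-Down Quotas

Let $\Lambda=4hL$. *Group $i$* consists of the types with $\Lambda^i\le\beta_\tau<\Lambda^{i+1}$. For a fixed group and a non-root node $u$, put
$$\sigma(u)=\sum_{\tau\text{ in the group}}B_\tau\sum_{t\in T_u\text{ hub of }\tau}g_\tau(t),\qquad \kappa(u)=c_u+\sigma(u).$$

Fix a type $\tau$ in this group. Define $G$ by recursion (1), with the same leaf values and the same open links, but with $Lc_v/B$ in place of $c_v/B$. Then $G$ is integral and $G\le Lg$.

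A *gate* of $\tau$ is a non-hub node $u$ of a territory that satisfies
$$G(u)\ge L\kappa(u)/B$$
and has no other such node between itself and its hub. For each gate, choose an integer vector $P_u$ on the PMs of $R_u$ such that
$$|P_u|=\lceil L\kappa(u)/B\rceil,\qquad P_u(v)\le n_v,\qquad P_u(T_z)\le Lc_z/B\ \text{ for }z\text{ strictly below }u.\tag{2}$$
It exists because $G(u)$ is the value of an integral maximum flow under these upper bounds.

The *quota* $q_\tau(v)$ equals $P_u(v)$ if $v\in R_u$ for a gate $u$. It equals $n_v$ at the other PMs of the territories, and zero elsewhere.

### 2.3 The Online Solution

There are three kinds of *resources*: PMs with capacity $n_v>0$, links with capacity $c_u$, and *counters* $(\tau,v)$ with capacity $q_\tau(v)>0$. An anchored placement of type $\tau$ loads counter $(\tau,v)$ by $x(v)$. The resources have weights
$$w_{(\tau,v)}=\frac{q_\tau(v)}{\alpha_\tau},\qquad w_{\mathrm{PM}\,v}=\sum_\tau\frac{q_\tau(v)}{\alpha_\tau},\qquad w_{\mathrm{link}\,u}=\sum_\tau\frac{q_\tau(T_u)}{\alpha_\tau}.$$
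Let $W$ be the total weight.

A *core* of type $\tau$ is an integral anchored placement $(r,x)$ with $|x|=\lceil a/8\rceil$ and
$$x\le q_\tau,\qquad x(T_u)\le2\lfloor c_u/B\rfloor\ \text{ for }u\text{ strictly below }r.\tag{3}$$
The algorithm books one core for each request. Since $a_j<2a\le16|x|$, it can place the actual VMs with at most $16x(v)$ on each PM $v$.

Let $\ell_z$ be the load of the booked cores on resource $z$, divided by its capacity. Put
$$\eta=1/1400,\qquad y_z=w_ze^{\eta\ell_z},\qquad Y=\sum_zy_z .$$
The *price* of a type-$\tau$ VM at $v$ with anchor $r$ is
$$\pi_\tau(r,v)=\frac{y_{(\tau,v)}}{q_\tau(v)}+\frac{y_{\mathrm{PM}\,v}}{n_v}+B\sum_{\text{links }u\text{ between }r\text{ and }v}\frac{y_{\mathrm{link}\,u}}{c_u}.\tag{4}$$
The price of a core is the *largest* price of one of its VMs. Let $\theta_\tau$ be the current least price of a core of type $\tau$. A cheapest core is found in polynomial time by computing one maximum flow for each anchor and each price threshold.

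> **Algorithm 1.** Online Solution for Tree DCN
>
> When a request departs, release its core. When a request of type $\tau$ arrives:
>
> 1. While some present request $j$ of this phase has recorded price $p_j>2\theta_{\tau(j)}$, release its core, migrate it to a cheapest core, and record the new price as $p_j$.
> 2. While $\alpha_\tau=0$ or $Y>2W$, start a new phase.
> 3. Book a cheapest core for the new request and record its price.

A recorded price is always the price just before booking.

### 2.4 Properties

#### 2.4.1 Properties of the Quotas

**Lemma 1.** *For every type, $|q_\tau|\le4hL^2\Lambda\,\alpha_\tau$. Consequently $W\le(hL)^{O(1)}$.*

*Proof.* Consider the nodes of a territory that are not strictly below one of its gates. Put $V(u)=L\kappa(u)/B$ at a gate and $V(u)=n_u$ at any other PM. At the remaining nodes let $V(u)$ be the sum of $V$ over the children with open links. We claim that each such non-hub node satisfies
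$$V(u)\le\min\{G(u),Lc_u/B\}+\frac LB\sum_{z\in R_u}\sigma(z).\tag{5}$$

At a gate the minimum equals $Lc_u/B$, so (5) holds. At any other node, induction gives
$$V(u)\le G(u)+\frac LB\sum_{z\in R_u\setminus\{u\}}\sigma(z).\tag{6}$$
If $u$ is not a hub, then $G(u)<L(c_u+\sigma(u))/B$, and (5) follows.

Now sum (6) over the hubs. Every hub has at most $h$ non-root ancestors, counting itself. Every type $\tau'$ in the group has $\beta_{\tau'}\le\Lambda\beta_\tau$. Hence $\sum_z\sigma(z)\le hL\Lambda\beta_\tau$, and
$$\sum_tV(t)\le L\alpha_\tau+hL^2\Lambda\alpha_\tau .$$
The ceiling in (2) costs at most a factor of two, because $\kappa(u)\ge B$ at a gate. This proves the first claim. The second follows from $W\le(h+2)\sum_\tau|q_\tau|/\alpha_\tau$. □

Call a family of integral anchored placements *regular* if

- together they respect the capacities $n,c$, and
- each VM of a placement with anchor $r$ lies in the territory of a hub $t\in T_r$ of its type.

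In a regular family, the territory of $t$ contains at most $g_\tau(t)$ VMs of type $\tau$, because the parts of their paths below $t$ form a feasible placement anchored at $t$.

**Lemma 2.** *If $\mathrm{opt}(J)\le\lambda$, there is a regular family $(r_j,x_j)_{j\in J}$ with $|x_j|>a/4$ for each request $j$ of type $(a,B)$.*

*Proof.* Take an optimal placement. Let $r_j$ be a lowest node whose subtree holds more than half the VMs of $j$, and discard the VMs outside this subtree. Each subtree strictly below $r_j$ holds at most half of the VMs. So the anchored load on each link is at most the original hose load, and the capacities $n,c$ are respected. In particular, every link used by $j$ has $c_u\ge B$.

Consider the VMs of $j$ whose path from $r_j$ contains no hub, endpoints included. If there are any, then $r_j$ is not a hub and they lie in $R_{r_j}$. Their number is therefore at most $g(r_j)<a/4$. Discard them too. More than $a/4$ VMs remain, and each lies in the territory of the lowest hub on its path. □

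The next lemma is the exchange argument.

**Lemma 3.** *Every regular family can be changed into a fractional family, with the same anchors and sizes, such that*

1. *the placements of type $\tau$ sum to at most $q_\tau$;*
2. *the total load on PM $v$ is at most $2n_v$;*
3. *the load of each group on link $u$ is at most $2c_u$;*
4. *each placement satisfies (3).*

*Proof.* Treat each group separately. A *commodity* $e=(\tau,u)$ consists of a type in the group and one of its gates. Its demand $m_e$ is $B_\tau$ times the number of type-$\tau$ VMs in $R_u$. Put $\varphi_e=(B_\tau/L)P_u$. By (2),
$$|\varphi_e|\ge\kappa(u),\qquad \varphi_e(T_z)\le c_z\ \text{ for }z\text{ strictly below }u.\tag{7}$$

For a non-root node $z$, let $D(z)$ be the total demand of the commodities with gate in $T_z$. The VMs counted here whose hub is in $T_z$ contribute at most $\sigma(z)$. All others load link $z$. Hence
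$$D(z)\le\kappa(z).\tag{8}$$

Build a flow network whose sink is the root of $T$. It has the following arcs:

- from a source to each commodity $e$, with capacity $m_e$;
- from $e$ to each PM $v$, with capacity $\varphi_e(v)$;
- from each non-root node $z$ to its parent, with capacity $c_z+D(z)$.

We show that all source arcs can be saturated. Let $S$ be the source side of a cut. Let $A$ be the set of topmost tree nodes in $S$, and let $U=\bigcup_{z\in A}T_z$. The cut has capacity at least
$$\sum_{e\notin S}m_e+\sum_{e\in S}\varphi_e(T\setminus U)+\sum_{z\in A}\bigl(c_z+D(z)\bigr).\tag{9}$$

The terms $D(z)$ pay for all commodities with gate in $U$. Among the gates of the other commodities in $S$, take the topmost ones, and choose one such commodity $e$ for each of these gates $u$. By (7) and (8),
$$D(u)\le|\varphi_e|\le\varphi_e(T\setminus U)+\sum_{z\in A\cap T_u}c_z .$$
The subtrees $T_u$ are disjoint, so no term of (9) is used twice. Thus (9) is at least $\sum_em_e$.

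By the max-flow min-cut theorem, there is a feasible flow that sends $f_e(v)\le\varphi_e(v)$ from $e$ to $v$, with $|f_e|=m_e$. The commodities with gate in $T_z$ use exactly $D(z)$ of the arc leaving $z$. So the commodities whose gate is a proper ancestor of $z$ satisfy $\sum_ef_e(T_z)\le c_z$.

For each commodity $e=(\tau,u)$ with $m_e>0$, redistribute every type-$\tau$ VM in $R_u$ in proportion to $f_e$. By regularity, its anchor is a proper ancestor of $u$. So the anchor remains valid, and the path from the anchor to $u$ is unchanged.

On link $z$, the unchanged paths and parts of paths contribute at most $c_z$, and the new parts contribute at most $c_z$. This proves item 3.

The moved VMs of type $\tau$ put at most $P_u(v)/L\le n_v/L$ on PM $v$. The unmoved VMs of all types put at most $n_v$ there, and they occupy only PMs where their quota is $n_v$. This proves items 1 and 2.

Item 4 follows from items 1 and 3, because only links with $c_z\ge B$ are used. □

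#### 2.4.2 Properties of the Prices

The bounds in (3) are integral flow capacities, which gives the following rounding fact.

**(R)** If a fractional anchored placement satisfies (3) and has mass at least $a/8$ on a set of PMs, then some core with the same anchor is supported on that set.

**Lemma 4.** *If $\alpha_\tau>0$, then a core of type $\tau$ exists, and $1/\alpha_\tau\le\theta_\tau\le4Y/\alpha_\tau$.*

*Proof.* Anchor an integral placement of size $g(t)$ at each hub $t$, within its territory and respecting the capacities. These placements form a regular family of total size $\alpha_\tau$. After Lemma 3, each resource is loaded to at most twice its capacity, so the total price of all VMs is at most $2Y$.

Some placement therefore has average price at most $2Y/\alpha_\tau$. At least half of its mass, which is at least $a/8$, has price at most $4Y/\alpha_\tau$. Now apply (R). The lower bound comes from the first term of (4). □

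Lemma 3 allows different groups to overload a link jointly. The next proof shows that this does no harm, because the price of a link matters to only a few groups.

**Lemma 5.** *If $\mathrm{opt}(J)\le\lambda$, then in every state of the phase,*
$$\sum_{j\in J}a_{\tau(j)}\,\theta_{\tau(j)}\le164\,Y .$$

*Proof.* Apply Lemmas 2 and 3. The requests of type $\tau$ have $\sum_ja_\tau\le4\alpha_\tau$. So the types with $\theta_\tau\le Y/(L\alpha_\tau)$ contribute at most $4Y$ in total. Call the other types *heavy*.

By (R), each placement has mass less than $a/8$ at prices below $\theta_\tau$. It therefore has mass at least $a/8$ at prices at least $\theta_\tau$.

Write $\delta_u=y_{\mathrm{link}\,u}/c_u$. For the types of group $i$, modify (4) by replacing $\delta_u$ with
$$\delta_u^i=\begin{cases}\min\{\delta_u,\ 4Y\Lambda^{-i}\}&\text{if }\delta_u\ge Y\Lambda^{-i-2},\\0&\text{otherwise.}\end{cases}$$
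As $i$ increases, the first three nonzero values are at most $\delta_u$ each. The later ones are at most $4\delta_u/\Lambda,\ 4\delta_u/\Lambda^2,\dots$. Hence $\sum_i\delta^i_u\le5\delta_u$.

Consider a VM of a heavy type $\tau$ in group $i$ whose price is at least $\theta_\tau$. If some link on its path is capped, its modified price is at least $4BY\Lambda^{-i}\ge4Y/\alpha_\tau\ge\theta_\tau$. Otherwise its price drops by at most
$$BhY\Lambda^{-i-2}\le\frac{hY}{\Lambda\alpha_\tau}=\frac{Y}{4L\alpha_\tau}\le\frac{\theta_\tau}{2}.$$
In both cases the modified price is at least $\theta_\tau/2$. Each heavy request thus has total modified price at least $a\theta_\tau/16$.

On the other hand, Lemma 3 bounds the total modified price of all placements by
$$\sum_{\text{counters}}y_z+2\sum_{\text{PMs}}y_z+\sum_u2c_u\sum_i\delta_u^i\le10Y .$$
So the heavy types contribute at most $160Y$. □

#### 2.4.3 The Competitive Ratio

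**Theorem 1.** *On every tree of height $h$, with $M$ known, Algorithm 1 is $O(\log h+\log\log M)$-competitive. If no request departs, it never migrates a VM. With departures, it migrates each request $O(\log h+\log\log M)$ times.*

*Proof.* *Migrations.* Without departures, prices only rise within a phase, so step 1 never acts. In general, Lemma 4 and step 2 show that the first recorded price of a request is at most $8W/\alpha_\tau$. Each migration more than halves this price, and it never falls below $1/\alpha_\tau$. So a request moves at most $\log_2(8W)$ times. Moreover, every booking has price at most $8W/\alpha_\tau$.

*A phase with $\lambda\ge\mathrm{OPT}$ never ends.* Lemma 2 gives $\alpha_\tau>0$ for the arriving request. Let $J$ be the set of present requests of the phase after step 1. Add their cores to an empty network in the order of their latest bookings. When the core of $j$ is added, every load is at most what it was when that core was booked.

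A core raises each $\ell_z$ by some $\Delta\le2$, and $e^{\eta\Delta}-1\le2\eta\Delta$. So the core of $j$ raises $Y$ by at most $2\eta a_{\tau(j)}p_j$. After step 1 we have $p_j\le2\theta_{\tau(j)}$, and Lemma 5 gives
$$Y-W\le2\eta\sum_{j\in J}a_{\tau(j)}p_j\le656\,\eta Y\le Y/2 .$$
Hence $Y\le2W$.

*The load of any phase.* Put $H=\eta^{-1}\ln(8WL)+2$. A booking can use a counter $z$ only if $e^{\eta\ell_z}/\alpha_\tau\le8W/\alpha_\tau$. So every counter has $\ell_z\le H$ at all times.

Now let $z$ be a PM or a link, with capacity $c$ in this phase. For a type $\tau$, put $(d,Q)=(1,q_\tau(v))$ if $z$ is PM $v$, and $(d,Q)=(B,q_\tau(T_u))$ if $z$ is link $u$. Call $\tau$ *thin* at $z$ if $dQ<c/L$. The counter bound limits the load of a type on $z$ to $HdQ$. So all thin types together contribute at most $H$ to $\ell_z$.

For a type that is not thin, the term of $z$ in (4) is
$$\frac{d\,y_z}{c}\ge\frac{dQ}{c}\cdot\frac{e^{\eta\ell_z}}{\alpha_\tau}\ge\frac{e^{\eta\ell_z}}{L\alpha_\tau}.$$
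Such a type is booked on $z$ only when $e^{\eta\ell_z}\le8WL$. Apply this to the most recently booked present core that uses $z$ and is not thin there. All such cores together then contribute at most $H$. Hence $\ell_z\le2H$.

The actual VMs of a request lie under its anchor, so its hose load is at most 32 times the load of its core. Since $c_u<2\lambda C_u$, the phase contributes congestion at most $128H\lambda$. By Lemma 1, both $H$ and $\log_2(8W)$ are $O(\log h+\log L)=O(\log h+\log\log M)$. Doubling completes the proof. □

## 3 Elastic Scheduling for Fat Tree and General DCN

### 3.1 Fat Tree with a Fixed Flow Schedule

**Corollary 1.** *Consider a three-layer fat tree with arbitrary PM and link capacities, in which every flow is split equally among its shortest paths. Theorem 1 holds there with ratio $O(\log\log M)$.*

*Proof.* Traffic crossing the boundary of a rack is divided equally among the rack's uplinks. The same holds for a pod and its links to the core. Replace each such bundle of $k$ links by one link whose capacity is $k$ times the smallest capacity in the bundle. This gives a tree of height three in which every placement has the same congestion as before. □

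### 3.2 A Solution for a Common Bandwidth

Suppose that all requests have the same bandwidth, scaled to $B=1$. We can then handle any undirected network under the *star embedding* [6]. In this embedding, a request chooses a center node and reserves one unit along a path from each VM to the center.

On a tree, the star load is at least the hose load. The two are equal when the center is a node none of whose branches holds more than half of the VMs. A competitive ratio for star embeddings therefore also holds for the hose model on trees.

In a phase with guess $\lambda$, multiply all capacities by $\lambda$ and round down. Let $f(R)$ be the maximum flow from a node set $R$ to the PM slots. This function is monotone and submodular [8]. Order the $n$ nodes greedily as $r_1,\dots,r_n$, each time maximizing the increase $s_i$ of $f$. Then $s_1\ge\dots\ge s_n$. Put $s_{n+1}=0$ and $S_p=s_1+\dots+s_p$.

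Add the sources in this order, augmenting after each addition. This yields one feasible integral flow in which $r_i$ sends exactly $s_i$. Call its $s_i$ unit paths from $r_i$ *slice $i$*.

Put $p_0=0$ and $p_1=1$. Let $p_{k+1}$ be the least $p>p_k$ with $S_p\ge2S_{p_k}$. If there is none, put $p_{k+1}=n+1$ and stop. For $k\ge1$ with $p_k\le n$, *block $k$* consists of the slices $p_{k-1}+1,\dots,p_k$. It has at least $S_{p_k}/2$ paths.

> **Algorithm 2.** Online Solution for a Common Bandwidth
>
> When a request of $a$ VMs arrives:
>
> 1. Find the largest $p$ with $s_p\ge a/2$, and the $k$ with $p_k\le p<p_{k+1}$.
> 2. Find a slice $i$ of block $k$ that currently holds at most $8s_i$ VMs.
> 3. Use center $r_i$ and assign the VMs to the paths of this slice, keeping at most 10 VMs on each path.
>
> If step 1 or step 2 fails, start a new phase and try again.

### 3.3 Properties

**Theorem 2.** *If all requests have the same bandwidth per VM, Algorithm 2 is 40-competitive, with departures and without migration. This holds for the hose model on every tree, and for star embeddings in every undirected network.*

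*Proof.* Step 3 is possible because $a\le2s_p\le2s_i$. So a phase contributes congestion at most $10\lambda$.

Suppose that $\lambda\ge\mathrm{OPT}$. Let $J$ be any set of simultaneously present requests, and let $R$ be the set of their centers in an optimal placement. For every $p$ with $0\le p\le n$, submodularity and the greedy choice give
$$\sum_{j\in J}a_j\le f(R)\le S_p+|J|\,s_{p+1}.$$
Consequently, the present requests with $a_j>2s_{p+1}$ have total size at most $2S_p$.

The case $p=0$ shows that step 1 succeeds. Every request sent to block $k$ has $a_j>2s_{p_{k+1}}$. So the present ones have total size at most $2S_{p_{k+1}-1}\le4S_{p_k}$, which is at most eight times the number of paths in the block. Hence step 2 succeeds, and the phase never ends. □

**Corollary 2.** *For bandwidths in $[1,M]$, every tree has an $O(\log M)$-competitive schedule with departures and without migration.*

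*Proof.* Run Algorithm 2 separately for each class $2^i\le B_j<2^{i+1}$, with bandwidths rounded down. Each class contributes congestion at most $80\cdot\mathrm{OPT}$. □

## 4 Lower Bounds

### 4.1 Trees of Height Two

Let $m\ge2$ and $S=m^m$. For $p=1,\dots,m$, attach $m^{m-p}$ racks of *class $p$* to the root by links of capacity 1. Such a rack has $m^p$ one-slot PMs on links of capacity $m^{m+1-p}$. Each class has $S$ PMs.

For $1\le i\le j\le m$, a request of *kind $[i,j]$* has $a=m^i$ and $B=m^{m+1-j}$. Both numbers are at most $m^m$. Requests of this kind can fill any class $p\in[i,j]$ with congestion 1, using one VM per PM.

Call a placement *legal* if it lies in a single rack of a class in $[i,j]$. Every other placement has congestion at least $m$:

- If it uses two racks, an uplink carries at least $B\ge m$.
- If it lies in a rack of class $p<i$, some PM holds at least $m$ VMs.
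- If it lies in a rack of class $p>j$, then either one PM holds all its VMs, or a PM link carries at least $B\ge m\cdot m^{m+1-p}$.

The next two proofs give a random sequence and bound the expected congestion of every deterministic schedule. By averaging, the bounds hold for randomized schedules too. The *legal version* of a schedule follows it until its first illegal placement, and from that request on uses a fixed rule to place legally.

**Theorem 3.** *Even without departures, every randomized schedule without migration has competitive ratio at least $(\frac12-o(1))\log_2\log_2M$ on some tree of height two.*

*Proof.* Take the largest $m=2^d$ with $m^m\le M$, so that $d=(1-o(1))\log_2\log_2M$. Let $I_0=[1,m]$. In round $k=0,\dots,d-1$, release requests of kind $I_k$ with $S|I_k|/2$ VMs in total. Then let $I_{k+1}$ be the left or the right half of $I_k$, with equal probability. Placing round $k$ on the classes in $I_k\setminus I_{k+1}$ shows that $\mathrm{OPT}\le1$.

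Let $XS$ be the number of VMs that the legal version puts in the single class of $I_d$. Given the first $k$ choices, this class is uniform in $I_k$. So each round contributes $1/2$ to $\mathbb E X$, and $\mathbb EX=d/2$.

Fewer than $mS$ VMs are released, so $X<m$. The original schedule therefore has congestion at least $X$, whether or not it stays legal. □

**Theorem 4.** *With departures, every randomized schedule without migration has competitive ratio $\Omega(\sqrt{\log M/\log\log M})$ on some tree of height two.*

*Proof.* Take the largest square $m=k^2$ with $m^m\le M$. Attach one large PM with $kS$ slots to the root by a link of capacity 1. Placing a whole request on this PM now also counts as legal.

In round $i=1,\dots,m$, release requests of kind $[i,i]$ with $kS$ VMs in total. A uniformly random $1/k$ fraction of these requests then stays, and the others depart. Putting the survivors in class $i$ and the others on the large PM shows that $\mathrm{OPT}\le1$.

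Let $F_i$ be the fraction of round $i$ that the legal version puts in class $i$, and let $Z$ be its final congestion on the large PM. Both $kF_i$ and $Z$ are at most $k\le m$. So the peak congestion $X$ of the original schedule satisfies $X\ge kF_i$ and $X\ge Z$. Therefore
$$\mathbb EX\ge\mathbb EZ=\frac1k\sum_{i=1}^m(1-\mathbb EF_i)\ge k-\mathbb EX,$$
and $\mathbb EX\ge k/2$. □

### 4.2 Tall Trees

**Theorem 5.** *Even without departures, every deterministic schedule without migration has competitive ratio $\Omega((\log M/\log\log M)^{1/4})$ on some tree of height at most $M$.*

*Proof.* Put $K=32k^2$ and $b=K^{3k^2+1}$, where $k\ge2$ is the largest integer with $b\le M$. Then $k^2=\Theta(\log M/\log\log M)$.

*The network.* An *address* is a string of $k$ blocks. Each block is a *selector* in $\{1,\dots,k\}$ followed by $k$ *digits* in $\{1,\dots,K\}$. Number all digits $\ell=1,\dots,k^2$ from the left. Take a path that starts at the root and has one link of capacity $b$ for each address, in lexicographic order. Its last node is a PM of capacity $1/K$.

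An *$\ell$-cell* is the subpath of all addresses with a given prefix ending at digit $\ell$. If $\ell$ is the $i$-th digit of its block, the cell is *active* when the selector of that block is $i$. Let $n_\ell$ be the number of active $\ell$-cells. There are $kn_\ell$ cells of this level in all.

At the first node of each active $\ell$-cell, attach a rack of class $\ell$ by a link of capacity $b$. The rack has $A_\ell=K^{3(k^2-\ell)}$ one-slot PMs on links of capacity $B_\ell=K^{3\ell}$. The height of the tree is at most $b$.

An $\ell$-cell contains at most $K^{2d}$ cells of level $\ell+d$. So the racks of its finer cells have at most $A_\ell/(K-1)$ slots in total.

*The sequence.* Choose a uniformly random address $\omega$, and process its blocks from last to first. If the selector of the current block is $i$, let $\ell$ be the position of the block's $i$-th digit, and release $\lceil n_\ell/(4K)\rceil$ requests $(KA_\ell,B_\ell)$.

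The active $\ell$-cells form $n_\ell/K$ runs, each of $K$ cells that differ only in digit $\ell$. In at least a fraction $(1-1/k)^{k-1}\ge1/4$ of these runs, all selectors of earlier blocks differ from those of $\omega$. Give each request its own such run, with one VM per PM of the run's class-$\ell$ racks. Runs used for different blocks disagree in a selector, so they share no link. Hence $\mathrm{OPT}\le1$.

*The online load.* Suppose that a schedule always has congestion at most $\rho$. We may assume $\rho\le k$. Consider the requests released for digit $\ell$. They cannot use the last node of the path. Nor can they use a class below $\ell$: no request fits on one PM, and those PM links are too thin.

Order the VMs of each request along the path, and call a VM *central* if it is in neither the first nor the last quarter. There are at least $n_\ell A_\ell/8$ central VMs. The classes above $\ell$ hold at most
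$$\rho kn_\ell A_\ell/(K-1)\le n_\ell A_\ell/16$$
VMs. So at least $n_\ell/(16\rho)$ racks of class $\ell$ contain a central VM.

Take such a rack and a request with a central VM in it. The rack and the finer racks within its cell hold at most $2\rho A_\ell\le KA_\ell/8$ VMs. Every link of the cell therefore has at least one eighth of this request on each side. It carries at least $b/8$ for this request.

These placements depend only on the selectors of the current and later blocks. Given those selectors, the $\ell$-cell containing $\omega$ is uniform among the active ones. Each of the $k$ blocks thus adds at least $1/(128\rho)$ to the expected congestion of link $\omega$. Hence $\rho\ge k/(128\rho)$, and $\rho=\Omega(\sqrt k)$. □

## 5 Related Work

Duffield et al. [3] introduced the hose model. Ballani et al. [2] introduced virtual clusters and placed them greedily in trees. A single cluster can be placed optimally: Dutta et al. [14] minimize congestion on trees by dynamic programming, Rost et al. [6] minimize the cost of a star embedding by network flows, and Lu et al. [1] maximize elasticity on trees in linear time. Recursion (1) and the choice of anchor in Lemma 2 come from the aggregation idea of [1].

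For many requests, Aspnes et al. [4] obtained logarithmic congestion ratios with exponential prices. Bansal et al. [5] showed that an $\alpha$-approximation for mapping one workload gives an $O(\alpha\log(nD))$-competitive algorithm, where $D$ is the ratio of the longest to the shortest duration. Their framework covers more general networks and workloads than Theorem 1. Even et al. [15] and Fattohi [16] study a different objective, the profit from accepted requests.

Algorithm 1 takes exponential prices and doubling from [4]. Its rule of moving a request once a much cheaper alternative appears comes from Awerbuch et al. [7]. The quotas, the exchange lemma and the resulting initial weights are what remove the dependence on $n$.

Algorithm 2 uses the greedy inequality of Nemhauser et al. [9] to reduce a network to machines of different speeds. Constant ratios for temporary tasks on such machines are due to Azar et al. [10], and blocks of geometrically growing capacity appear in Im et al. [11].

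The adversaries in Theorems 3 and 4 follow those for restricted assignment by Azar, Naor and Rom [12] and by Azar, Broder and Karlin [13]. Our construction shows that size and bandwidth alone create such restrictions, even though every tenant is allowed on every machine.

## 6 Conclusions

On trees of height between two and $(\log M)^{O(1)}$, placing arriving tenants once and for all costs a worst-case factor of $\Theta(\log\log M)$ in room for growth, however many machines there are. Departures raise this cost to $(\log M)^{\Theta(1)}$, and $O(\log\log M)$ migrations per tenant bring it back down. With a common bandwidth the cost is constant on every tree.

These are asymptotic results. The constant in Theorem 1 is large, and we have not evaluated the algorithms experimentally. Two exponents remain open: that of $\log h$ on tall trees, which lies between $1/4$ and $1$ for deterministic schedules, and that of $\log M$ for departures without migration, which lies between $1/2$ and $1$.
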